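# Identifiable but Hidden: Cryptographic Lower Bounds for Causal Inference by Exogenous Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kocaoglu, Dimakis, Vishwanath and Hassibi showed that, for generic models on $n$ states, an exogenous variable with fewer than $n(n-1)$ states makes the causal direction identifiable. They also showed that finding the smallest exogenous variable is NP-hard. This leaves open whether the direction itself is hard to find. We show that it can be, for every efficient method.

Assuming that learning with errors is hard for subexponential moduli, we construct exactly specified joint distributions that need at most $n^{3/2+\varepsilon}$ exogenous states in one direction and $(1-o(1))n^2$ in the other. No polynomial-time algorithm orients them noticeably better than a coin toss.

When the distribution of the cause is drawn independently of the mechanism, the difficulty depends on precision. For an invertible channel with $\theta$ exogenous states and more than $\theta$ free parameters, lattice reduction finds the direction from $O(\theta^2\log\theta)$ bits per probability, under mild regularity conditions. Under the same hardness assumption the exponent is optimal: $\theta^{2-\varepsilon}$ bits can determine the direction and still hide it. Under a sparse subset sum assumption, a model with only $n^{1+\varepsilon}$ exogenous states can even pass for a uniformly random joint distribution at this precision.

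## 1 Introduction

Every joint distribution of two discrete variables can be generated in either causal direction. Distinguishing cause from effect therefore requires an assumption that rules out one of the two explanations. Additive noise is one such assumption [19], but it relies on an algebraic structure on the values.

Entropic causal inference [13] assumes instead that $Y=f(X,E)$ for a simple exogenous variable $E$ independent of $X$. Its first identifiability theorem measures simplicity by cardinality. Suppose that $X$ and $Y$ have $n$ states, $f$ is generic, and the distributions of $X$ and $E$ are uniformly random. Then every reverse model almost surely needs at least $n(n-1)$ exogenous states. The resulting test uses the exact joint distribution and an oracle for minimum cardinality, a problem that [13] proves NP-hard.

Later work has concentrated on Shannon entropy. Compton et al. proved identifiability for random functions and sufficiently spread causes when $H(E)=O(1)$ [4], and then when $H(E)=o(\log\log n)$ [5]. Wang [22] recently gave an efficient additive approximation scheme for the minimum exogenous entropy at every fixed positive rational Rényi order. For order zero, which is log-cardinality, the same paper proves NP-hardness with a constant gap.

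The hardness results of [13, 22] are the closest to ours. They concern the value of one optimization problem, and do not show that the direction is hard to find. Both conditional distributions come from the same table, their minimum cardinalities can differ by a polynomial factor, and an algorithm may exploit any other asymmetry in the table. Other computational results address different questions: learning networks with many variables [3], or evaluating an anticausal conditional when the mechanism is a circuit [11, 12]. We know of no earlier computational lower bound for orienting an explicitly given pair that is identifiable by cardinality.

Our tools come from the study of knapsack problems. The algorithm follows the lattice method of Lagarias and Odlyzko [14], as analyzed by Frieze [7] and applied to hidden subset sums by Nguyen and Stern [18]. Pseudorandom subset sums go back to Impagliazzo and Naor [10]. The base-$q$ correspondence between subset sums and noisy linear equations appears in [17]. Song, Zadik and Bruna [21] found a similar contrast between lattice algorithms and cryptographic hardness for learning periodic neurons.

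### 1.1 Our contributions

We construct causal models whose joint distribution is computationally indistinguishable from its transpose, although the reverse direction needs far more exogenous states. Our main assumption is learning with errors (LWE) [20], with short secrets [1] and subexponential modulus.

**Assumption 1 (LWE).** *Fix any $\eta\in(0,1)$ and let $q=2^{\lceil d^{1-\eta}\rceil}$. Let $\mathbf A$ be uniform in $\mathbb Z_q^{d\times d}$. Let the coordinates of $\mathbf s,\mathbf e\in\mathbb Z^d$ be independent $\mathcal N(0,d)$ variables rounded to the nearest integer. Then $(\mathbf A,\mathbf{As}+\mathbf e\bmod q)$ is pseudorandom.*

For one result, the case $k=n$ of Theorem 4, we use the following assumption instead.

**Assumption 2 (Sparse subset sum).** *Fix any $\alpha,\eta\in(0,1)$ and let $Q=2^{\lceil N^{2-\eta}\rceil}$. Let $a$ be uniform in $\mathbb Z_Q^N$, and let $S$ be a uniform subset of $[N]$ of size $\lceil N^\alpha\rceil$. Then $(a,\sum_{i\in S}a_i\bmod Q)$ is pseudorandom.*

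This is a decisional form of the problem used in [6, 9], with the bit length extended to just below the range of the attack in [14]. It is less studied than Assumption 1, and we know of no reduction to it from LWE.

Our results are as follows.

- Under Assumption 1, the direction can be hidden even when the joint distribution is given exactly and the two cardinalities differ by a factor $n^{1/2-\varepsilon}$ (Theorem 3).
- For regular models, in which the channel is invertible and the cause distribution is random, we give a polynomial-time test that reads $O(\theta^2\log\theta)$ bits per probability, plus a term measuring regularity (Theorem 2). With polynomially many bits, the same test removes the oracle from the identification result of [13] (Proposition 1). These results are unconditional.
- Under Assumption 1, the exponent 2 cannot be lowered, even on instances where far fewer bits determine the direction (Theorem 4 and Corollary 1).
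- Under Assumption 2, a gap from $n^{1+\varepsilon}$ to $(1-o(1))n^2$ states can be hidden at finite precision (Theorem 4). This is essentially the largest gap possible for generic functions. They need at least $n$ exogenous states, and $n(n-1)+1$ always suffice [13, Lemma 2].

The hard mechanisms are constructed, rather than drawn from the uniform prior of [13]. We claim no separation between the two directions in Shannon entropy.

### 1.2 Background and Notation

Both variables take values in $[n]=\{1,\dots,n\}$, with $n\ge2$. Logarithms are to base 2, and $C$ is a sufficiently large absolute constant.

The cause has distribution $p$. The *channel* is the row-stochastic matrix $W_{xy}=\mathbb P(Y=y\mid X=x)$, and the joint distribution is $P=\operatorname{diag}(p)W$. The *reverse channel* is
$$\tilde W_{yx}=\frac{p_xW_{xy}}{\sum_{x'}p_{x'}W_{x'y}}.$$

Let $\kappa(W)$ be the least number of exogenous states that realizes $W$. By [13, Lemma 1], it is the least length of a list of nonnegative numbers that can, for each row, be partitioned into sublists whose sums are the entries of that row. We use this definition for any nonnegative matrix with equal row sums. Then $\kappa$ is invariant under positive scaling, and $\kappa(A+A')\le\kappa(A)+\kappa(A')$.

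As in [13], $f$ is *generic* if, for each $y$, the $n$ sets $\{e:f(x,e)=y\}$ are nonempty and distinct. This holds whenever $W$ is positive and has distinct entries within each column.

The *$b$-bit table* is $[P]_b=2^{-b}\lfloor2^bP\rfloor$, taken entrywise. Let $\tilde\kappa_b(P)$ be the least number of exogenous states in a model $X=g(Y,\tilde E)$ whose joint distribution is entrywise within $2^{-b}$ of $P$. If $\kappa(W)\le\theta<\tilde\kappa_b(P)$, the table *determines the direction*: only the true direction explains it with $\theta$ states.

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Two distributions are *indistinguishable* if polynomial-size circuits separate them with only negligible advantage. *Pseudorandom* means indistinguishable from uniform. In Assumptions 1 and 2, the size parameters are $d$ and $N$. Samplers may have negligible statistical error.

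We use two standard facts. First, by a hybrid argument, both assumptions extend to polynomially many independent secrets, with shared or independent $\mathbf A$ or $a$. Second, an efficiently checkable property that holds w.o.p. for uniform inputs also holds w.o.p. for pseudorandom inputs.

## 2 Causal Direction from a Table with Finite Precision

We first establish what can be done, so that the lower bounds have a benchmark. Proofs are in the Appendix unless given here.

A small exogenous variable forces integer relations among the entries of the channel. The following is a form of Siegel's lemma.

**Lemma 1.** *If $v_1,\dots,v_t$ are subset sums of a list of $m<t$ numbers, then $\sum_i z_iv_i=0$ for some nonzero $z\in\mathbb Z^t$ with $\|z\|_\infty\le t^{m/(t-m)}$.*

### 2.1 Identifiability

A random cause destroys such relations in the reverse channel, even approximate ones.

**Definition 1 (Regular Model).** Let $\lambda\ge\log n$. A fixed channel $W$ with a random $p$ is *$\lambda$-regular* if:

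- $|\det W|$ and all nonzero entries of $W$ are at least $2^{-\lambda}$;
- $p$ has density at most $2^\lambda$ relative to the uniform distribution on the simplex.

Let $D$ be the number of nonzero entries of $W$ minus $n$. This is the number of free parameters of either channel, and it equals $n(n-1)$ for full support.

A set $\mathcal J$ of positions of nonzero entries of a channel is *admissible* if it omits at least one nonzero entry in every row. Admissible sets of every size up to $D$ exist. For $z\in\mathbb Z^{\mathcal J}$, we write $\langle z,\tilde W\rangle$ for the corresponding combination of entries.

**Lemma 2.** *In a $\lambda$-regular model, fix a set $\mathcal J$ admissible for $\tilde W$ and a nonzero $z\in\mathbb Z^{\mathcal J}$. For every $\tau>0$,*
$$\mathbb P\big(|\langle z,\tilde W\rangle|\le\tau^4\big)\le2^{3\lambda+3}\tau .$$

The exponent 4 does not grow with $n$. This is what allows our upper and lower bounds to match.

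**Theorem 1 (Identifiability).** *In a $\lambda$-regular model, let $1\le m<D$ and*
$$b\ge C\Big(\lambda+\frac{D}{D-m}\,m\log(2m)\Big).$$
*Then $\tilde\kappa_b(P)>m$ with probability at least $1-2^{1-\lambda}$.*

### 2.2 A Lattice Reduction Algorithm

Given a rational basis of a rank-$t$ lattice, the LLL algorithm [15] finds in polynomial time a nonzero vector at most $2^{t/2}$ times as long as the shortest one. We use it to search for relations in both directions.

**Algorithm 1.** The input is $\theta$ and a $b$-bit table whose orientation is unknown.

1. Read $D$ from the support of the table. Set $t=\min(2\theta,D)$ and $K=2^{\lfloor b/2\rfloor}$.
2. For each orientation, normalize the rows. Choose an admissible set of size $t$ by a fixed rule that depends only on the support. Let $v\in\mathbb Q^t$ list its entries.
3. For each orientation, run LLL on the lattice $\{(z,K\langle z,v\rangle):z\in\mathbb Z^t\}$.
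4. Take the orientation with the shorter output vector, and declare its row variable to be the cause.

**Theorem 2 (Efficient Inference).** *In a $\lambda$-regular model, let $\kappa(W)\le\theta<D$ and $b\ge C(\lambda+\theta^2\log(2\theta))$. Algorithm 1 runs in time $\operatorname{poly}(n,b)$ and is correct with probability at least $1-2^{1-\lambda}$. If $\theta\le D/2$, then $b\ge C(\lambda+\theta^2)$ suffices.*

A generic function need not give an invertible channel. With more precision, the same algorithm covers the whole setting of [13, Corollary 1].

**Proposition 1.** *Let $f$ be generic with $\theta<n(n-1)$ exogenous states. Draw the distributions of $X$ and $E$ independently and uniformly from their simplices. If $\lambda\ge\log\theta$ and $b\ge Cn(\lambda+\theta^2\log\theta)$, then Algorithm 1 is correct with probability at least $1-2^{2-\lambda}$.*

## 3 Causal Models with Hidden Direction

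Theorem 2 uses a random cause and roughly $\theta^2$ bits. We show that it needs both. The starting point is that about $d$ numbers can generate many pseudorandom numbers of nearly $d^2$ bits.

**Lemma 3.** *Let Assumption 1 hold, fix $\eta\in(0,1)$, and let $d=n^{\Theta(1)}$ and $Q=q^d\ge2^{d^{2-\eta}}$. There are a positive integer $c=O(d^3)$ and an efficient sampler of a pseudorandom $w\in\{0,\dots,Q-1\}^n$ with these properties.*

1. *W.o.p., all the numbers $c+w_x/Q$ are subset sums of one list of $O(d\log d)$ nonnegative numbers with total $2c$.*
2. *Each single coordinate $w_x$ is within negligible total variation distance of uniform.*

### 3.1 Hiding the Direction in an Exact Distribution

A pseudorandom channel is not enough to hide the direction, because Bayes' rule can leave visible denominators in the reverse channel. We therefore give both variables the same marginal $p$ and use entries of the form $p_xp_yV_{xy}$.

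The forward entries are then $p_yV_{xy}$, and the reverse entries are $p_xV_{xy}$. We generate each *column* of $V$ from its own short list. Scaling the columns preserves this structure, while scaling the rows destroys it. Yet an efficient observer cannot tell whether the lists belong to the columns or to the rows.

**Theorem 3 (Hidden Direction).** *Let Assumption 1 hold and fix $\varepsilon\in(0,1/2)$. There is an efficient sampler of rational $n\times n$ joint distributions $P$, positive and with equal marginals, such that:*

1. *W.o.p., $W$ is invertible and is realized by a generic function with at most $n^{3/2+\varepsilon}$ exogenous states, while $\kappa(\tilde W)\ge(1-o(1))n^2$.*
2. *The exact matrices $P$ and $P^{\mathsf T}$ are indistinguishable.*

Thus Theorem 2 cannot be extended to arbitrary cause distributions, however many bits are supplied.

### 3.2 The Precision Threshold for an Independent Cause

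In Theorem 3 the mechanism depends on $p$. We now draw $p$ independently of the mechanism. For $2\le k\le n$, let
$$\mathcal S_k=\{(x,y):(x+y)\bmod n\in\{0,\dots,k-1\}\}.$$
Let $T_k$ be a uniformly random probability distribution supported on $\mathcal S_k$. Its law is invariant under transposition. In particular, $T_n$ is uniform over all joint distributions.

**Theorem 4 (Precision Threshold).** *Either let $k=2$ and let Assumption 1 hold, or let $k=n$ and let Assumption 2 hold. Fix $\gamma\in(1/2,1)$ and $0<\varepsilon<2-1/\gamma$. Put*
$$D=n(k-1),\qquad\theta=\lceil D^\gamma\rceil,\qquad b=\lfloor\theta^{2-\varepsilon}\rfloor .$$
*There is an efficiently samplable channel $W$ supported on $\mathcal S_k$ such that, for an independent $p\sim\operatorname{Dirichlet}(k,\dots,k)$:*

1. *W.o.p., $\kappa(W)\le\theta$ and the model is $O(n\log^2n)$-regular. For $k=n$, its function is also generic.*
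2. *W.o.p., $O((\theta+n)\log^2n)$ bits determine the direction, and $\tilde\kappa_b(P)\ge(1-o(1))D$.*
3. *Both $[P]_b$ and $[P]_b^{\mathsf T}$ are indistinguishable from $[T_k]_b$.*
4. *W.o.p., Algorithm 1 finds the direction from $O(\theta^2)$ bits.*

A channel with independent uniform rows almost surely needs at least $n(n-1)$ exogenous states [13, Appendix]. Taking $k=n$ and $\gamma$ close to $1/2$ shows that a mechanism with barely more than $n$ states can imitate such a channel.

**Corollary 1.** *Under the respective assumptions, present the exact matrix of Theorem 3, or the $b$-bit table of Theorem 4, in a uniformly random orientation. Every polynomial-time algorithm names the cause with probability at most $1/2+n^{-\omega(1)}$. Under Assumption 1, for no fixed $\varepsilon>0$ does a polynomial-time algorithm achieve the guarantee of Theorem 2 from $O(\lambda+\theta^{2-\varepsilon})$ bits.*

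*Proof.* A non-negligible advantage would distinguish the table from its transpose. For the second claim, we may assume $\varepsilon<1/2$. Apply Theorem 4 with $k=2$, $\gamma=3/4$, and $\varepsilon/2$ in place of $\varepsilon$. Then $\lambda+\theta^{2-\varepsilon}=o(\theta^{2-\varepsilon/2})$, so the algorithm's input can be obtained by truncating the hidden table. ∎

The corollary covers every efficient rule, including the greedy test of [13] and tests built on the approximation schemes of [22].

## 4 Appendix

### 4.1 Proof of Lemma 1

Let $j=\lfloor t^{m/(t-m)}\rfloor$. There are $(j+1)^t$ vectors $z\in\{0,\dots,j\}^t$. Each sum $\sum_i z_iv_i$ is a combination of the $m$ listed numbers with coefficients in $\{0,\dots,tj\}$. The number of possible values is therefore at most
$$(tj+1)^m\le t^m(j+1)^m<(j+1)^t.$$
Two vectors give the same value, and their difference is the required relation. ∎

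### 4.2 Proof of Lemma 2

At the cost of a factor $2^\lambda$, take $p$ uniform. Write $p=u/\sum_xu_x$ with independent $u_x\sim\operatorname{Exp}(1)$, and put $\ell=W^{\mathsf T}u$.

The columns of $W$ form a basis. Extend $z$ by zeros, and define $c_{yy'}$ by
$$z_{yx}W_{xy}=\sum_{y'}c_{yy'}W_{xy'}\qquad\text{for all }x,y.$$
Then
$$G:=\langle z,\tilde W\rangle=\sum_{y,y'}c_{yy'}\frac{\ell_{y'}}{\ell_y}.$$
Since $\sum_y\ell_y=\sum_xu_x$, the density of $\ell$ is at most $|\det W|^{-1}e^{-\sum_y\ell_y}$ on the positive orthant, and zero elsewhere. At the cost of another factor $2^\lambda$, we may treat the $\ell_y$ in this formula as independent $\operatorname{Exp}(1)$ variables.

Choose $y$ such that $z_{y\cdot}\ne0$. By admissibility, $z_{yx}$ takes both the value zero and a nonzero integer value on $\{x:W_{xy}>0\}$. So some $x$ in this set has $|z_{yx}-c_{yy}|\ge1/2$. For this $x$,
$$2^{-\lambda-1}\le|z_{yx}-c_{yy}|W_{xy}=\Big|\sum_{y'\ne y}c_{yy'}W_{xy'}\Big|\le\max_{y'\ne y}|c_{yy'}|.$$
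Hence $\beta=\sum_{y'\ne y}c_{yy'}\ell_{y'}$ satisfies $\mathbb P(|\beta|\le\tau)\le2^{\lambda+2}\tau$.

Condition on all $\ell_{y'}$ with $y'\ne y$, and suppose $|\beta|>\tau$. Put $s=1/\ell_y$. Then $sG$ is a quadratic in $s$ with leading coefficient $\beta$, so
$$sG=\beta(s-r_1)(s-r_2)$$
for fixed complex $r_1,r_2$. The density $s^{-2}e^{-1/s}$ of $s$ is below 1, and $\mathbb P(s>1/\tau)\le\tau$. Outside an event of probability $5\tau$, both $|s-r_i|$ exceed $\tau$ and $s\le1/\tau$. This gives $|G|>\tau^4$.

The total failure probability is at most $2^{2\lambda}(2^{\lambda+2}+5)\tau\le2^{3\lambda+3}\tau$. ∎

### 4.3 Proofs of Theorems 1 and 2

We first control the effect of rounding.

**Lemma 4.** *Suppose $P$ has no zero row or column, its nonzero entries are at least $2^{-\mu}$, and $b\ge6\mu$. Then $[P]_b$ has the same support as $P$. If $P'\ge0$ is entrywise within $2^{-b}$ of $P$, its row-normalized and column-normalized versions are entrywise within $2^{-b/2}$ of those of $P$.*

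*Proof.* Positive entries stay positive, and rounding down preserves zeros. For an entry $a$ in a row or column with sum $\sigma$,
$$\Big|\frac{a'}{\sigma'}-\frac a\sigma\Big|\le\frac{|a'-a|}{\sigma}+\frac{a'}{\sigma'}\,\frac{|\sigma-\sigma'|}{\sigma}\le(n+1)2^{\mu-b}.$$
There are at least $n$ nonzero entries, so $n\le2^\mu$. The bound is thus at most $2^{3\mu-b}\le2^{-b/2}$. ∎

In a $\lambda$-regular model,
$$\mathbb P\big(\min_xp_x<2^{-4\lambda}\big)\le2^\lambda n^22^{-4\lambda}\le2^{-\lambda}.$$
Outside this event, Lemma 4 applies with $\mu=5\lambda$. In each proof below we exclude one more event of probability at most $2^{-\lambda}$.

*Proof of Theorem 1.* Let $t=\min(2m,D)$ and $h=t^{m/(t-m)}$. Fix an admissible set $\mathcal J$ of size $t$ for $\tilde W$.

Suppose $\tilde\kappa_b(P)\le m$. Apply Lemma 1 to the reverse channel of the approximating model. By Lemma 4, we obtain a nonzero $z\in\mathbb Z^{\mathcal J}$ with
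$$\|z\|_\infty\le h,\qquad|\langle z,\tilde W\rangle|\le th\,2^{-b/2}.$$
By Lemma 2 and a union bound, such a $z$ exists with probability at most
$$(3h)^t\,2^{3\lambda+3}\,(th\,2^{-b/2})^{1/4}.$$
Since $t\log(3h)=O\big(\frac D{D-m}m\log(2m)\big)$, this is at most $2^{-\lambda}$ for the stated $b$. ∎

*Proof of Theorem 2.* Let $h=t^{\theta/(t-\theta)}$ and $H=2^{t/2}\cdot2th$.

In the true orientation, Lemma 1 gives an exact relation of height at most $h$ among the chosen entries of $W$. Each computed entry has error at most $1/K$. The lattice therefore contains a nonzero vector of length at most $\sqrt t\,h+th\le2th$, and LLL returns one of length at most $H$.

In the reverse orientation, a nonzero lattice vector of length at most $H$ gives a nonzero $z$ with
$$\|z\|_\infty\le H,\qquad|\langle z,\tilde W\rangle|\le2tH/K.\tag{1}$$
The admissible set depends only on the support of $W$. By Lemma 2, (1) has a solution with probability at most
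$$(3H)^t\,2^{3\lambda+3}\,(2tH/K)^{1/4}.$$
We have $t\log H=O(\theta^2\log(2\theta))$ in general, and $t\log H=O(\theta^2)$ when $t=2\theta$. The probability is thus at most $2^{-\lambda}$ for the stated $b$. When (1) has no solution, the true orientation gives the shorter vector. ∎

### 4.4 Proof of Proposition 1

Genericity gives $n\le\theta\le2^\lambda$. Except with probability $2^{1-\lambda}$, all state probabilities of $X$ and $E$ are at least $2^{-3\lambda}$. Lemma 4 then applies with $\mu=6\lambda$. It remains to bound the probability of (1), which we do by making the polynomial argument of [13] quantitative.

Generate the two distributions by normalizing independent exponential vectors $u$ and $v$. For a nonzero $z$ on the admissible set, define
$$L_{xy}=\sum_{e:f(x,e)=y}v_e,\qquad\ell_y=\sum_xu_xL_{xy},\qquad N_y=\sum_xz_{yx}u_xL_{xy}.$$
Then $\langle z,\tilde W\rangle=\Phi/\prod_y\ell_y$, where $\Phi=\sum_yN_y\prod_{y'\ne y}\ell_{y'}$ is an integer polynomial of degree at most $2n$.

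We claim $\Phi\ne0$. For $y\ne y'$, an identity $L_{1y}L_{2y'}=L_{2y}L_{1y'}$ would force $L_{1y}\in\{L_{2y},L_{1y'}\}$ by unique factorization. Genericity excludes the first option. The second fails because the two index sets are disjoint and nonempty. So the $\ell_y$ are pairwise non-proportional linear forms in $u$ over $\mathbb Q(v)$.

If $\Phi=0$, each $\ell_y$ therefore divides $N_y$. By admissibility, $N_y$ omits a variable $u_x$ that occurs in $\ell_y$. Hence every $N_y$ vanishes, contradicting $z\ne0$.

A nonzero integer polynomial of degree at most $\Delta$, in independent variables with densities at most 1, has absolute value below $\tau^\Delta$ with probability at most $2\Delta\tau$, for $\tau\le1$. To see this, factor it in one variable, exclude an interval of length $2\tau$ for each root, and apply induction to the leading coefficient.

Also, $\mathbb P(\max_y\ell_y>1/\tau)\le n\theta\tau$ by Markov's inequality. Together these bounds give
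$$\mathbb P\big(|\langle z,\tilde W\rangle|<\tau^{3n}\big)\le5n\theta\tau.$$
Take $\tau=2^{-\lambda}/(5n\theta(3H)^t)$. For the stated $b$, we have $2tH/K<\tau^{3n}$. So (1) has a solution with probability at most $2^{-\lambda}$. ∎

### 4.5 Proof of Lemma 3

Draw one matrix $\mathbf A$, with entries in $\{0,\dots,q-1\}$. For each $x$, draw fresh $\mathbf s,\mathbf e$, let $\mathbf v=\mathbf{As}+\mathbf e\bmod q$, and set
$$w_x=\sum_{j=1}^dv_jq^{j-1}.$$
The base-$q$ encoding is a bijection, so $w$ is pseudorandom.

Each $s_i$ is odd with probability $1/2-o(1)$, so w.o.p. some coordinate of $\mathbf s$ is a unit modulo $q$. For such an $\mathbf s$, the vector $\mathbf{As}$ is uniform over the choice of $\mathbf A$. This proves property 2.

W.o.p., all coordinates of all the vectors $\mathbf s,\mathbf e$ are at most $d$ in absolute value. Then $v_j=\sum_iA_{ji}s_i+e_j-qr_j$ for integers $|r_j|\le d^2+d+1$, and
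$$w_x=\sum_is_i\Big(\sum_jA_{ji}q^{j-1}\Big)+\sum_je_jq^{j-1}-\sum_jr_jq^j.$$
Let $L$ be the least power of two exceeding $d^2+d+1$. The display writes $w_x/Q$ as an integer combination of $3d$ numbers $g_1,\dots,g_{3d}\in[0,1]$ that do not depend on $x$. All coefficients lie in $(-L,L)$.

Put $\Gamma=\sum_ig_i$ and $c=3dL$. Add $L$ to each coefficient and expand it in binary. This shows that $w_x/Q+L\Gamma$ is a subset sum of the list
$$\big(2^jg_i:\ i\in[3d],\ 0\le j\le\log L\big).$$
Append the number $c-L\Gamma\ge0$, so that $c+w_x/Q$ is a subset sum. The total is now $c+(L-1)\Gamma\le2c$. One more nonnegative number makes it exactly $2c$. ∎

### 4.6 Proof of Theorem 3

**Construction.** Let $r=n-1$ and $d=\lceil n^{(1+\varepsilon)/2}\rceil$. Choose $\eta$ with $(1+\varepsilon)(2-\eta)>2$, so that $\log Q\ge n^{1+\Omega(1)}$.

Fill the columns of an $r\times r$ array $w$ using independent runs of Lemma 3, keeping $r$ coordinates from each. The array is pseudorandom. Define
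$$V_{xy}=\frac{c+w_{xy}/Q}{2c}\in[\tfrac12,1),\qquad p_x=\frac{1+Q^{-2x}}{4n}\qquad(x,y\le r),$$
and let $p_n=1-\sum_{x\le r}p_x>1/2$.

Set $P_{xy}=p_xp_yV_{xy}$ for $x,y\le r$. Complete the last row and column so that both marginals equal $p$. For $x\le r$, both $P_{xn}$ and $P_{nx}$ lie in $[p_x/2,p_x]$. Also $P_{nn}\ge p_n-\sum_{x\le r}p_x>0$. Thus $P=P(w)$ is a positive joint distribution with polynomial bit length.

**Indistinguishability.** We have $P(w)^{\mathsf T}=P(w^{\mathsf T})$. Both $w$ and $w^{\mathsf T}$ are pseudorandom, which proves part 2.

**Invertibility and genericity.** Add all other rows to the last row, do the same for the columns, and take a Schur complement. This gives
$$\det P=\Big(\prod_{x\le r}p_x^2\Big)\det(V-\mathbf 1\mathbf 1^{\mathsf T}),$$
a nonzero polynomial of degree $r$ in $w$. The difference of any two entries in one column of $W$ is a nonconstant affine function of $w$.

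For uniform $w$, the Schwartz–Zippel lemma shows that one of these polynomials vanishes with probability at most $O(n^3/Q)$. Their nonvanishing is efficiently checkable, so it also holds w.o.p. for our $w$.

**Forward cardinality.** For $x,y\le r$, we have $W_{xy}=p_yV_{xy}$. Scale the list that Lemma 3 provides for column $y$ so that its total is $p_y$. Concatenate these $r$ lists and append $p_n$.

In a row $x\le r$, each entry $W_{xy}$ with $y\le r$ is a subset sum of its own list. The unused numbers sum to $W_{xn}$. To realize row $n$ as well, lay the numbers end to end on $[0,1]$ and cut at that row's $n-1$ partial sums. This refinement preserves the other rows. Hence w.o.p., for large $n$,
$$\kappa(W)=O(nd\log d)\le n^{3/2+\varepsilon}.$$

**Reverse cardinality.** Suppose $\kappa(\tilde W)\le(1-1/\log n)r^2$. Apply Lemma 1 to the $r^2$ entries $\tilde W_{yx}=p_xV_{xy}$. It gives a nonzero integer array $z$ with $\|z\|_\infty\le h:=n^{2\log n}$ and
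$$\sum_{x\le r}(1+Q^{-2x})R_x=0,\qquad\text{where }R_x=\sum_{y\le r}z_{yx}(cQ+w_{xy}).$$
The $R_x$ are integers, and $|R_x|\le rh(c+1)Q<Q^2$ for large $n$. If $x$ were the largest index with $R_x\ne0$, multiplying the relation by $Q^{2x}$ would show that $Q^2$ divides $R_x$. This is impossible, so every $R_x$ is zero.

Consequently, some row $(cQ+w_{xy})_{y\le r}$ satisfies a nonzero integer relation of height at most $h$. The entries of one row come from independent runs of the sampler. By property 2 of Lemma 3, that row of $w$ is within negligible total variation distance of uniform. For a uniform row, a fixed nonzero relation holds with probability at most $1/Q$.

Our supposition therefore has probability at most
$$r(3h)^r/Q+n^{-\omega(1)}=2^{O(n\log^2n)}/Q+n^{-\omega(1)},$$
which is negligible. ∎

### 4.7 Proof of Theorem 4

We keep the leading digits of a truly random channel, which are cheap to realize, and replace the remaining digits by pseudorandom ones.

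**Step 1: pseudorandom digits.** We claim that there are a power of two $Q\ge2^b$, integers $1\le c\le R\le\operatorname{poly}(n)$ with $R\ge k$, and an efficiently samplable pseudorandom array
$$w\in\{0,\dots,Q-1\}^{n\times(k-1)}$$
for which the following holds w.o.p.

> $(*)$ There is one list of at most $\theta/2$ nonnegative numbers, with total $R$, such that for every $x$ the numbers $c+w_{xj}/Q$, $j<k$, are sums of disjoint sublists.

For $k=2$, apply Lemma 3 with $d=\lceil\theta^{1-\varepsilon/4}\rceil$ and $\eta=\varepsilon/4$, and put $R=2c$. Then $d^{2-\eta}\ge b$ and $d\log d=o(\theta)$.

For $k=n$, apply Assumption 2 with
$$N=\lfloor\theta/\log^3n\rfloor,\qquad\eta=\varepsilon/2,\qquad\alpha=(2\gamma-1)/4,$$
and put $c=\lceil N^\alpha\rceil$. For large $n$, we have $Q\ge2^b$ and $nc\le N$.

Draw one vector $a\in\{0,\dots,Q-1\}^N$ and independent uniform $c$-subsets $S_{xj}$. The array $w_{xj}=\sum_{i\in S_{xj}}a_i\bmod Q$ is pseudorandom. Moreover,
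$$c+w_{xj}/Q=\sum_{i\in S_{xj}}a_i/Q+c_{xj}\qquad\text{for some integer }c_{xj}\in[1,c].$$
Let $\rho=\lceil\log^2n\rceil$. A fixed index belongs to at least $\rho$ sets of a fixed row with probability at most $(nc/N)^\rho/\rho!\le1/\rho!$. So w.o.p. no index is used more than $\rho$ times in any row.

Form a list with $\rho$ copies of each $a_i/Q$ and $nc$ copies of 1. Append one nonnegative number to make its total $R=\rho N+nc$. The list has length at most $(\rho+1)N+1\le\theta/2$, which proves $(*)$.

**Step 2: the channel.** Put $\delta=2^{-\lceil\log^2n\rceil}$, which is negligible.

Generate $T_k$ by normalizing a matrix $U$ of independent $\operatorname{Exp}(1)$ entries on $\mathcal S_k$. Write $T_k=\operatorname{diag}(p)W^*$. By the standard independence properties of gamma and Dirichlet variables [8, 16], $p$ is $\operatorname{Dirichlet}(k,\dots,k)$ and is independent of $W^*$. The rows of $W^*$ are independent and uniform on their simplices. Index the supported entries of each row by $j\in[k]$. Each such entry has density at most $k$.

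For $j<k$, write $W^*_{xj}=\delta(I_{xj}+\xi_{xj})$, with $I_{xj}$ an integer and $\xi_{xj}\in[0,1)$. Call $I$ *good* if
$$I_{xj}\ge c\quad\text{and}\quad\sum_{j<k}I_{xj}\le1/\delta-R$$
throughout. This holds whenever all supported entries of $W^*$ are at least $R\delta$, so it fails with probability at most $nk^2R\delta$.

Draw $w$ independently of $(I,p)$. For good $I$, define $W=W(I,w)$ by
$$W_{xj}=\delta(I_{xj}+w_{xj}/Q)\quad(j<k),\qquad W_{xk}=1-\sum_{j<k}W_{xj}.$$
All these entries are at least $\delta$, because $c\ge1$ and $R\ge k$. If $I$ is not good, use any fixed channel on $\mathcal S_k$. In both cases $W$ is independent of $p$.

**Step 3: forward cardinality.** Let $A$ have entries $c+w_{xj}/Q$ for $j<k$, with its last entries chosen to make every row sum $R$. By $(*)$, $A\ge0$ and $\kappa(A)\le\theta/2$.

For good $I$, we have $W=\delta(A+M)$, where $M$ is a nonnegative integer matrix with row sums $1/\delta-R$. Apply the greedy algorithm of [13] to $M$. Each step subtracts the smallest row maximum from a largest entry of every row. This preserves integrality and removes at least a $1/k$ fraction of the remaining row sum. As in the usual analysis of greedy flow decomposition [2], it ends within $k\ln(1/\delta)+1$ steps. Thus w.o.p.
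$$\kappa(W)\le\theta/2+O(k\log^2n)\le\theta.$$

**Step 4: indistinguishability.** If $I$ is good, each cube $\delta(I_{x\cdot}+[0,1)^{k-1})$ lies inside the simplex. Given such an $I$ and given $p$, the $\xi_{xj}$ are therefore independent and uniform. So $w^*=\lfloor Q\xi\rfloor$ is a uniform array, and
$$\max_{x,j}|W(I,w^*)_{xj}-W^*_{xj}|\le k\delta/Q.\tag{2}$$

Each supported entry of $T_k$ has density at most $nk$. The probability that one of them is within $k\delta/Q$ of a multiple of $2^{-b}$ is $O(n^2k^3\delta\,2^b/Q)$, which is negligible. Hence w.o.p.
$$[\operatorname{diag}(p)W(I,w^*)]_b=[T_k]_b.$$

The randomized map $w\mapsto[\operatorname{diag}(p)W(I,w)]_b$ is efficient up to negligible error, since polynomially many bits of the continuous variables determine all the floors w.o.p. It sends a uniform array to a distribution negligibly far from $[T_k]_b$. It therefore sends our pseudorandom array to a distribution indistinguishable from $[T_k]_b$. Since $T_k$ and $T_k^{\mathsf T}$ have the same law, part 3 follows.

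**Step 5: regularity and genericity.** By the arithmetic–geometric mean inequality, the density of $p$ relative to the uniform distribution is at most
$$\frac{(nk-1)!}{((k-1)!)^n}\,n^{-n(k-1)}\le(nk)^n.$$
Here we used $(n(k-1))!/((k-1)!)^n\le n^{n(k-1)}$.

Permute the columns of $U$ so that the positions with $x+y\equiv0\pmod n$ form the diagonal. Each leading principal minor is affine in its last diagonal entry, with slope equal to the preceding minor. Hence $|\det U|\ge\delta^n$ except with probability $2n\delta$. By Markov's inequality, all row sums of $U$ are at most $1/\delta$ except with probability $nk\delta$. So w.o.p. $|\det W^*|\ge\delta^{2n}$.

By (2), multilinearity and Hadamard's inequality,
$$|\det W(I,w^*)-\det W^*|\le nk^2\delta/Q\le\delta^{2n}/2.$$
The last step holds for large $n$ because $\log Q\ge b\ge D^{1+\Omega(1)}$.

For $k=n$, the entries in any one column of $W^*$ are independent with densities at most $n$. By (2), they remain distinct w.o.p. in $W(I,w^*)$.

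The determinant bound and distinctness are efficiently checkable, so both hold w.o.p. for $W(I,w)$. The model is thus $\lambda$-regular with $\lambda=2n\lceil\log^2n\rceil+1$, and its function is generic when $k=n$. Together with Step 3, this proves part 1.

**Step 6: identifiability and inference.** Condition on a channel satisfying part 1. This does not change the law of $p$. For large $n$, we have $\theta\le D/2$.

Theorem 1 with $m=\theta$ shows that $O((\theta+n)\log^2n)$ bits determine the direction. With $m=\lfloor(1-1/\log n)D\rfloor$, it requires $O(D\log^2n)\le b$ bits and gives $\tilde\kappa_b(P)>m$. Both conclusions hold w.o.p., which proves part 2.

Finally, $\lambda=o(\theta^2)$ because $\gamma>1/2$. Theorem 2 then gives part 4. ∎
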